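# LEARNED CURRICULA FOR VERIFIABLE SELF-PLAY: STATIC REGRET COMPETES WITH EVERY ADAPTIVE CURRICULUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A task generator trained alongside its solver lags behind it and never optimizes the current objective. We prove that it can nevertheless compete with every adaptive curriculum over complete rollouts. For a Bayesian solver and information rewards, low regret against *fixed* tasks suffices, under arbitrary observation noise. One multiplicative update per round matches any $k$-query curriculum, to constant accuracy, in $O(k(H+\ell))$ rounds. Here $H$ is the prior entropy and $\ell$ is the reference code length of that curriculum's programs. The bound is tight for this update. No KL anchor, projection, or time-scale separation is used, yet no program goes extinct. For multi-turn tasks in an unknown environment, one policy-gradient-type step per episode on Bayesian surprise competes with every exploration strategy, with no dependence on the number of states. We also give a high-probability guarantee for each fixed target. Finally, squared Hellinger distance is, up to constants, the only pairwise disagreement reward that gives both the coverage and the competitive guarantee.

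## 1 INTRODUCTION

Self-play should discover a useful sequence of tasks while remaining able to pose other ones. Anonymous (2027) formalize this for a generator of executable programs that is rewarded for information gain. They obtain a probability floor by projecting a soft-Q table, and they compare curricula at one shared belief. Their identification bound comes from the floor and can be exponential in program length. They leave open how complete adaptive learning processes compare, and whether information gain is necessary.

We compare a trained generator with the strongest benchmark available: an arbitrary adaptive curriculum, which knows the model and can plan ahead. Ordinary regret looks too weak for this purpose. It compares the generator with one program repeated forever, whereas an adaptive curriculum may choose a new program after every answer.

**From static regret to adaptive curricula.** Theorem 4.2 shows that ordinary regret is enough. The main step, Lemma 4.1, bounds the Hellinger information of an adaptive experiment by the *current* information of its queries, weighted by how often it actually asks them. Along self-play these weights form a martingale. The adaptive benchmark therefore becomes a single mixture of programs chosen in hindsight, which static regret controls.

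**Coverage and interaction.** Theorem 4.3 applies this to a multiplicative update. Its overhead is linear in program length, and its coverage comes from the finite supply of information. Theorem 4.4 treats tasks in which an unknown environment responds after every action. Theorem 4.5 replaces the Bayesian average by a guarantee for every target. Section 5 gives the lower bounds.

## 2 RELATED WORK

**Competitive query selection.** Greedy splitting has a logarithmic approximation ratio without noise (Dasgupta, 2004). The noisy guarantees of Chen et al. (2015) and Gan et al. (2021) depend on a separation parameter of the channel. Price & Zhou (2023) obtain logarithmic overhead in agnostic binary classification. These methods optimize their query against the current belief. Our generator is only trained, its rewards can be very noisy, and no separation is assumed.

**Learning the design.** The closest idea is due to Gupta et al. (2021; 2025), who convert multiplicative weights and regret bounds into competitiveness for random-order set cover. Their benchmark is a fixed cover, while ours is a decision tree with noisy answers. Degenne et al. (2019) and Li et al. (2023) use no-regret learners in pure exploration, the latter with posterior samples, to reach the exponent of the best fixed allocation. Our update is Prod (Cesa-Bianchi et al., 2007), and the two-sample reward follows query by committee (Seung et al., 1992). Lemma 4.1 is related to Hellinger chain rules (Jayram, 2009; Foster et al., 2021) and the classical adversary method (Aaronson, 2006). Its added feature is the separation of query counts from disagreement.

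**Curiosity and coverage.** Information and disagreement are established exploration rewards (Storck et al., 1995; Houthooft et al., 2016; Sekar et al., 2020). Orseau et al. (2013) prove asymptotic learning for an agent that plans optimally. Ridel & Cohen (2026) use first-order regret for exploration in tabular MDPs. Our multi-turn proof uses the per-history regret decomposition of Zinkevich et al. (2007) and Even-Dar et al. (2009), with the stabilization of Fang et al. (2020). Viteri et al. (2026) assess intrinsic rewards by whether collected histories can simulate other interactions, and we use a Bayesian criterion of that kind. The entropy budget and the square-root likelihood argument below are classical, and both appear in Anonymous (2027).

## 3 FORMAL MODEL

### 3.1 PROGRAMS, OBSERVATIONS, AND REWARDS

Let $\mathcal U$ be a countable set of programs and $\rho$ a reference law with full support. Logarithms are natural. We call $\log(1/\rho(u))$ the code length of $u$.

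**Definition 3.1 (Self-play).** A target $M\in\{1,\dots,K\}$, $K\ge2$, is drawn from a positive prior $w_1$ with entropy $H:=H(w_1)$. Each query of $u$ returns a fresh observation with law $p_M(\cdot\mid u)$ on a finite set. The kernels are known and otherwise arbitrary.

Let $\mathcal F_{t-1}$ contain all observations and internal randomness before round $t$. The solver holds $w_t=\mathbb P(M=\cdot\mid\mathcal F_{t-1})$. The generator draws $U_t$ from an $\mathcal F_{t-1}$-measurable law $\mu_t$, and the solver observes $Y_t$.

Write
$$b(P,Q)=1-\sum_y\sqrt{P(y)Q(y)},\qquad b_{ij}(u)=b\big(p_i(\cdot\mid u),p_j(\cdot\mid u)\big).$$
For a belief $w$, let $\bar p(\cdot\mid u)$ be the predictive law and $w^{u,y}$ the updated belief. The Shannon and Hellinger information of $u$ are
$$I_w(u)=\mathbb E_{Y\sim\bar p(\cdot\mid u)}\mathrm{KL}(w^{u,Y}\|w),\qquad V_w(u)=\sum_{i,j}w(i)w(j)\,b_{ij}(u).$$

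**Definition 3.2 (Information reward).** A random function $r_t:\mathcal U\to[0,1]$ is an information reward if it is independent of $(M,U_t,Y_t)$ given $\mathcal F_{t-1}$ and
$$V_{w_t}(u)\le\mathbb E[r_t(u)\mid\mathcal F_{t-1}]\le I_{w_t}(u)\qquad\text{for all }u.\tag{1}$$
Its on-policy value is $d_t=\sum_u\mu_t(u)r_t(u)$.

**Lemma 3.3 (Examples and budget).** *Each of the following is an information reward:*

- *the clipped gain $\min\{1,I_{w_t}(u)\}$;*
- *the clipped surprise $\min\{1,\mathrm{KL}(w_t^{u,Y}\|w_t)\}$ for one simulated $Y\sim\bar p(\cdot\mid u)$, or its expectation;*
- *the disagreement $b_{ij}(u)$ of two independent samples $i,j\sim w_t$.*

*For every information reward and every $s\ge0$,*
$$\mathbb E\Big[\sum_{t>s}d_t\,\Big|\,\mathcal F_s\Big]\le H(w_{s+1}).\tag{2}$$

Full proof: Section A.1.

### 3.2 ADAPTIVE COMPARATORS

**Definition 3.4 (Adaptive curriculum).** A curriculum $\sigma$ maps its own past queries and answers to a distribution on $\mathcal U\cup\{\text{stop}\}$. Under target $m$, let $P_m^\sigma$ be the law of its final transcript and $\nu_m(u)$ its expected number of queries of $u$. Put $\nu_w=\sum_mw(m)\nu_m$. Its cost and total code length are
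$$k=\max_m\sum_u\nu_m(u)<\infty,\qquad\Lambda=\sum_u\nu_{w_1}(u)\log\frac1{\rho(u)}.$$
If its programs have code length at most $\ell$, then $\Lambda\le k\ell$.

**Definition 3.5 (Simulation error).** Let
$$V_w(\sigma)=\sum_{i,j}w(i)w(j)\,b(P_i^\sigma,P_j^\sigma),\qquad D_T(\sigma)=\mathbb E\,V_{w_{T+1}}(\sigma).$$

After $T$ rounds, the solver can sample $M'\sim w_{T+1}$ and simulate $\sigma$ under $M'$ without further queries. Then $D_T(\sigma)=\mathbb E\,b(P_M^\sigma,P_{M'}^\sigma)$ measures how far the simulated transcript is from a real one.

## 4 CORE THEOREMS AND PROOF SKETCHES

### 4.1 STATIC REGRET CONTROLS ADAPTIVE CURRICULA

**Lemma 4.1 (Decoupling).** *For every belief $w$ and adaptive curriculum $\sigma$,*
$$V_w(\sigma)\le4\sum_u\nu_w(u)\,V_w(u).\tag{3}$$

The information values on the right are all evaluated at the initial belief, although $\sigma$ may learn a great deal as it runs.

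*Proof idea.* Follow the harmonic mean of two hypotheses' transcript probabilities. Its decrease at a query is controlled by the smaller probability of reaching that query. Each hypothesis's deviation can therefore be charged to the *other* hypothesis's query count. Averaging over an independent pair factorizes the bound. Full proof: Section A.2.

**Theorem 4.2 (Static-to-adaptive transfer).** *Consider any generator, any information reward, any adaptive curriculum $\sigma$, and $T\ge1$.*

*(i) Hindsight certificate.*
$$D_T(\sigma)\le\frac4T\,\mathbb E\sum_u\nu_M(u)\sum_{t\le T}r_t(u).\tag{4}$$

*(ii) Regret suffices. Suppose that $\sum_{t\le T}r_t(u)\le A\sum_{t\le T}d_t+B(u)$ almost surely for every $u$, with deterministic $A,B(u)\ge0$. Then*
$$D_T(\sigma)\le\frac4T\Big(AkH+\sum_u\nu_{w_1}(u)B(u)\Big).\tag{5}$$

*(iii) Decisions. Fix a finite decision problem about $M$ with loss in $[0,1]$. Let $\mathcal R_\sigma$ be the Bayes risk after running $\sigma$, and $\mathcal R_T$ the Bayes risk after $T$ rounds of self-play. Then*
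$$\sqrt{\mathcal R_T}\le\sqrt{\mathcal R_\sigma}+\sqrt{2D_T(\sigma)}.\tag{6}$$

In particular, any online algorithm with external regret at most $\mathrm{Reg}_T$ gives
$$D_T(\sigma)\le4k(H+\mathrm{Reg}_T)/T.$$
One run serves all curricula and all losses. Part (i) needs no regret assumption, so it also applies to the projected soft-Q generator of Anonymous (2027).

*Proof idea.* Apply (3) at $w_t$ and use $\nu_{w_t}=\mathbb E[\nu_M\mid\mathcal F_{t-1}]$. This moves the query counts outside the sum over time. Full proof: Section A.3.

### 4.2 ONE UPDATE GIVES COVERAGE AND COMPETITIVENESS

**Algorithm 1: Unanchored self-play.** Fix $\eta>0$ and set $\mu_1=\rho$. In round $t$, form an information reward $r_t$, query $U_t\sim\mu_t$, and update the posterior. Then set
$$\mu_{t+1}(u)=\mu_t(u)\,\frac{1+\eta r_t(u)}{1+\eta d_t}.\tag{7}$$

On the prefix tree, let $Q_t(s)$ be the mean reward of the generator's own completions of $s$. Then (7) is the token-level update
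$$\pi_{t+1}(a\mid s)=\pi_t(a\mid s)\,\frac{1+\eta Q_t(sa)}{1+\eta Q_t(s)}.$$
To first order in $\eta$, this is one natural policy-gradient step. For noiseless tasks, $\eta=1$, and the two-sample reward, it doubles the weight of each program on which two posterior samples disagree.

**Theorem 4.3 (Coverage and complete-rollout guarantee).** *Run Algorithm 1, and put $Z_t=\prod_{s<t}(1+\eta d_s)$.*

*(i) Competitiveness. For every $T\ge1$ and every adaptive curriculum,*
$$D_T(\sigma)\le\frac{4(\eta kH+\Lambda)}{T\log(1+\eta)}.\tag{8}$$

*(ii) Coverage. For all $t$ and $u$,*
$$\mu_t(u)\ge\rho(u)/Z_\infty,\qquad\text{and}\qquad\mathbb E\log Z_\infty\le\eta H.\tag{9}$$
*Almost surely, $\mu_t$ converges in total variation and every program is queried infinitely often.*

*(iii) Comparison with the reference. One can mark rounds $t_1<t_2<\cdots$ so that, given $M$, the pairs $(U_{t_j},Y_{t_j})$ are distributed as independent reference queries and their answers. If $\eta\log K<1$, then*
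$$\mathbb E\,t_n\le\frac n{1-\eta\log K}.\tag{10}$$

*Proof idea.* Unnormalized program weights never decrease. Their total $Z_t$ grows only through on-policy reward, which (2) limits. This one fact bounds both the regret and the loss of support. Full proof: Section A.4.

**Reading the bounds.** Suppose some curriculum reaches risk $\varepsilon$ with $k$ queries of code length at most $\ell$. By (6) and (8), Algorithm 1 with $\eta=1$ reaches risk $4\varepsilon$ once
$$T\ge12k(H+\ell)/\varepsilon.$$
It need not know $k$, $\ell$, or the loss.

With $\eta=1/(2\log K)$, the run contains a reference sample of size $n$ within $2n$ rounds in expectation. It still satisfies $D_T(\sigma)\le8k(H+2\ell\log K)/T$. The factor lost in (9) does not depend on program length.

### 4.3 MULTI-TURN TASKS IN AN UNKNOWN ENVIRONMENT

Now let each round be an episode of $L$ steps. At a history $s=(a_1,y_1,\dots,a_h,y_h)$, the generator chooses an action $a$. The environment answers $y$ with probability $p_M(y\mid s,a)$. Action and answer sets are finite. No Markov or observability condition is imposed.

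The reference $\rho(a\mid s)$ is positive. Let $\ell$ bound the sum of $\log(1/\rho(a\mid s))$ along any episode. For a uniform reference on an action set $\mathcal A$, we have $\ell=L\log|\mathcal A|$.

This fits Section 3 with deterministic policies as programs and whole episodes as observations. Every exploration strategy with memory across episodes is then an adaptive curriculum, and $k$ counts its episodes. However, a policy can have code length exponential in $L$, so Theorem 4.3 is too weak here.

Let $n_m(s)$ be the product of the answer probabilities along $s$ under $m$. Discard histories that are impossible under every hypothesis. Define
$$\bar n_t(s)=\sum_mw_t(m)\,n_m(s),\qquad N_t(s)=\sum_m\Big(\max_{j\le t}w_j(m)\Big)n_m(s).$$
Let $Q_t(s,a)\in[0,1]$ be the expected clipped surprise of the complete episode when we take $a$ at $s$ and then follow $\pi_t$. Answers are simulated from the predictive law given $w_t$ and the partial episode. Set $Q_t(s,a)=0$ if $\bar n_t(s)=0$.

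**Algorithm 2: One local step per episode.** Start from $\pi_1=\rho$. In round $t$, compute a critic $\widehat Q_t$ for $Q_t$, run one real episode with $\pi_t$, and update the posterior. At each history, with $\theta=N_t(s)/N_{t+1}(s)$, set
$$\pi_{t+1}(a\mid s)\ \propto\ \rho(a\mid s)^{1-\theta}\Big[\pi_t(a\mid s)\Big(1+\eta\,\frac{\bar n_t(s)}{N_t(s)}\,\widehat Q_t(s,a)\Big)\Big]^\theta.\tag{11}$$

**Theorem 4.4 (Curiosity competes with every explorer).** *The following hold for every exploration strategy $\sigma$ of cost $k$ and every $T\ge1$.*

*(i) Exact critic. If $\widehat Q_t=Q_t$ and $\eta=1$, then*
$$D_T(\sigma)\le\frac{6k\,[H+(1+H)\ell]}T.\tag{12}$$

*(ii) Sampled critic. Suppose that $\widehat Q_t$ takes values in $[0,1]$ and, given $\mathcal F_{t-1}$, is unbiased and independent of the target and the real episode. One simulated rollout per history and action suffices. If $\eta=1/L$, then*
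$$D_T(\sigma)\le\frac{7k\,[H+(1+H)L\ell]}T.\tag{13}$$

*(iii) Coverage. In both cases, $\inf_t\pi_t(a\mid s)>0$ almost surely for all $s,a$.*

The comparator can be the Bayes-optimal explorer for any downstream decision problem. Neither bound depends on the number of states, answers, or histories.

*Proof idea.* The simulated environment changes each round, and the local regret at $s$ scales with $N_{T+1}(s)$. Along any policy, these scales sum at each depth to at most $\sum_m\sup_tw_t(m)$. A martingale maximal inequality bounds the expectation of this sum by $1+H$. Full proof: Section A.5.

### 4.4 IDENTIFICATION OF EVERY FIXED TARGET

Take the uniform prior and $\eta=1$ in Algorithm 1, and change the reward as follows. Draw an ordered pair $i\ne j$ with probability proportional to $\sqrt{w_t(i)w_t(j)}$, and set $r_t=b_{ij}$. If $w_t$ is a point mass, set $r_t=0$.

**Theorem 4.5 (Fixed-target guarantee).** *Suppose some adaptive curriculum of cost $k$, using programs of code length at most $\ell$, identifies each target with probability at least $0.9$. Let $0<\delta<1$ and $n=\lceil\log_2(K^2/\delta)\rceil$. For every target, the posterior mode is correct with probability at least $1-\delta$ after any*
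$$T\ge n\,\big\lceil40k(n+1+2\ell)\big\rceil\tag{14}$$
*rounds of this variant.*

The dependence on $\ell$ is linear, where a bound from a probability floor can be exponential.

*Proof idea.* The error is bounded by the survival probability of an auxiliary process with a hidden pair of hypotheses. In that process, the pair distribution used by the reward is an exact posterior. The hindsight argument then bounds the remaining lifetime from every starting time. Full proof: Section A.6.

## 5 FINITE-MODEL SEPARATIONS

### 5.1 THE OVERHEAD IS TIGHT FOR THE UPDATE

Fix $n\ge1$, $\kappa\ge\max\{n,17\}$, and $\ell\ge4$. Let $M=(x,z)$ be uniform on $\mathbb F_2^n\times\{0,1\}$. There are two programs:

- $u_1$ returns $(v,\langle v,x\rangle)$ for a uniform $v\in\mathbb F_2^n$.
- $u_2$ reveals $z$ with probability $1/\kappa$ and otherwise returns an erasure.

Set $\rho(u_2)=e^{-\ell}$.

**Proposition 5.1 (Lower bounds).** *Some curriculum identifies $M$ without error, with $k=\Theta(\kappa)$ and $\Lambda=\Theta(\kappa\ell)$. The Bayes error after $T$ rounds is at least $0.4$ in each of the following cases.*

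*(i) Algorithm 1 uses $\eta=1$ and any information reward, and $T\le(kH+\Lambda)/40$.*

*(ii) The generator is the anchored optimum $\mu_t\propto\rho\,e^{I_{w_t}/\alpha}$, and $T\le\kappa\,e^{\ell-1/(\kappa\alpha)}/5$.*

Both terms of (8) are therefore needed for this update. A fixed KL anchor at fixed temperature costs time exponential in $\ell$, even when optimized exactly. Full proof: Section A.7.

### 5.2 WHICH DISAGREEMENT REWARDS WORK

Let $f(p,q)\in[0,1]$ be symmetric with $f(p,p)=0$. Run Algorithm 1 with $\eta=1$ and $r_t(u)=f(p_i(\cdot\mid u),p_j(\cdot\mid u))$, where $i,j\sim w_t$ are independent.

**Proposition 5.2 (Hellinger disagreement is necessary).** *The following are equivalent.*

*(a) For some constant $C$, all instances satisfy $\mathbb E\log Z_\infty\le CH$ and $D_T(\sigma)\le C(kH+\Lambda)/T$ for all $T$ and $\sigma$.*

*(b) For some $c_1,c_2>0$, we have $c_1b\le f\le c_2b$.*

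Shannon information gain itself is thus not required, but the scale of a pairwise reward is forced. Total variation is too large for the coverage bound. The squared difference of pass rates is too small for the competitive bound. Full proof: Section A.8.

## 6 LIMITATIONS

The bounds count real queries or episodes. The updates use model-based rewards or critics throughout the tree, which can be exponentially expensive. For a neural generator, the regret hypothesis of Theorem 4.2 would have to be established separately.

The solver is exactly Bayesian, the likelihood is correct, and repeated queries have independent noise. The Bayesian simulation bounds decay as $1/T$. Theorem 4.5 gives high confidence, but it uses a different reward, for which (9) is not claimed. We do not show that the product $H\ell$ in (12) or the second logarithm in (14) is necessary. No experiments are reported.

## 7 CONCLUSION

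A self-play generator can compete with every adaptive curriculum without tracking its solver or planning future queries. Regret against fixed tasks on an information reward is sufficient. For multiplicative updates, the finite information budget bounds this regret and also prevents extinction. The same principle gives a competitive guarantee for local policy updates in general episodic environments.

## A COMPLETE PROOFS

Throughout, let $x_m(u)$ be the unit vector $(\sqrt{p_m(y\mid u)})_y$, and let $c_w(u)=\sum_mw(m)x_m(u)$. Then
$$V_w(u)=1-\|c_w(u)\|^2=\sum_mw(m)\|x_m(u)-c_w(u)\|^2.\tag{15}$$

### A.1 PROOF OF LEMMA 3.3

Fix $w$ and $u$. For $\bar p(y\mid u)>0$, put
$$\beta_y=\sum_m\sqrt{w(m)w^{u,y}(m)},\qquad K_y=\mathrm{KL}(w^{u,y}\|w).$$
By Bayes' rule, the $y$-coordinate of $c_w(u)$ is $\sqrt{\bar p(y\mid u)}\,\beta_y$. Jensen's inequality under $w^{u,y}$ gives $\beta_y\ge e^{-K_y/2}$. Hence
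$$V_w(u)=\mathbb E[1-\beta_Y^2]\le\mathbb E[1-e^{-K_Y}]\le\mathbb E\min\{1,K_Y\}\le\min\{1,I_w(u)\}.$$
The two-sample reward has mean $V_w(u)$, so all three examples satisfy (1).

The entropy identity for mutual information gives
$$\mathbb E[d_t\mid\mathcal F_{t-1}]\le\sum_u\mu_t(u)I_{w_t}(u)=\mathbb E[H(w_t)-H(w_{t+1})\mid\mathcal F_{t-1}].$$
Summing over $t>s$ proves (2). ∎

### A.2 PROOF OF LEMMA 4.1

Let $\phi(\alpha,\beta)=2\alpha\beta/(\alpha+\beta)$, with $\phi(0,0)=0$. This function is homogeneous of degree one and is at most $\sqrt{\alpha\beta}$.

**Step 1: one query.** We claim that for probability vectors $p,q$, any vector $c$, and $\alpha,\beta\ge0$,
$$\phi(\alpha,\beta)-\sum_y\phi(\alpha p_y,\beta q_y)\le2\beta\|\sqrt p-c\|^2+2\alpha\|\sqrt q-c\|^2.\tag{16}$$
The left side vanishes if $\alpha\beta=0$. Otherwise let $\lambda=\alpha/(\alpha+\beta)$, and omit coordinates with $p_y=q_y=0$. Then
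$$\phi(\alpha p_y,\beta q_y)=\phi(\alpha,\beta)\,\frac{p_yq_y}{\lambda p_y+(1-\lambda)q_y}.$$
Moreover,
$$(1-\lambda)p_y+\lambda q_y-\frac{p_yq_y}{\lambda p_y+(1-\lambda)q_y}=\frac{\lambda(1-\lambda)(p_y-q_y)^2}{\lambda p_y+(1-\lambda)q_y}\le(\sqrt{p_y}-\sqrt{q_y})^2.$$
The equality is direct expansion. The inequality is Cauchy–Schwarz in the form
$$(\sqrt{p_y}+\sqrt{q_y})^2\le\frac{\lambda p_y+(1-\lambda)q_y}{\lambda(1-\lambda)}.$$
Summing over $y$ bounds the left side of (16) by $\phi(\alpha,\beta)\|\sqrt p-\sqrt q\|^2$. Finally, the triangle and Cauchy–Schwarz inequalities give
$$\|\sqrt p-\sqrt q\|^2\le\Big(\frac1\beta+\frac1\alpha\Big)\big(\beta\|\sqrt p-c\|^2+\alpha\|\sqrt q-c\|^2\big).$$
This proves (16).

**Step 2: summing over the curriculum.** Fix hypotheses $i,j$. Truncate $\sigma$ after $n$ queries. Let $\Phi_n$ be the sum, over truncated transcripts, of $\phi$ applied to their probabilities under $i$ and $j$. Thus $\Phi_0=1$.

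Let $P_m(h)$ be the probability under $m$ of reaching a partial transcript $h$. Splitting $h$ according to the next choice of $\sigma$ does not change the sum, by homogeneity. For each chosen query $u$, apply (16) with
$$\alpha=P_i(h)\sigma(u\mid h),\quad\beta=P_j(h)\sigma(u\mid h),\quad p=p_i(\cdot\mid u),\quad q=p_j(\cdot\mid u),\quad c=c_w(u).$$
Since $\sum_hP_m(h)\sigma(u\mid h)=\nu_m(u)$, we obtain
$$1-\Phi_n\le2\sum_u\Big[\nu_j(u)\|x_i(u)-c_w(u)\|^2+\nu_i(u)\|x_j(u)-c_w(u)\|^2\Big].\tag{17}$$
Under either hypothesis, $\sigma$ makes at least $n$ queries with probability at most $k/n$. Using $\phi(\alpha,\beta)\le\sqrt{\alpha\beta}$, and Cauchy–Schwarz on the unfinished transcripts, gives
$$\Phi_n\le1-b(P_i^\sigma,P_j^\sigma)+k/n.$$
Letting $n\to\infty$ shows that $b(P_i^\sigma,P_j^\sigma)$ is at most the right side of (17).

**Step 3: averaging.** Multiply by $w(i)w(j)$ and sum over $i,j$. By (15), each of the two terms contributes $2\sum_u\nu_w(u)V_w(u)$. ∎

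### A.3 PROOF OF THEOREM 4.2

**Part (i).** Given $\mathcal F_{t-1}$, the target has law $w_t$ and is independent of $r_t$. By (3) and (1),
$$V_{w_t}(\sigma)\le4\sum_u\nu_{w_t}(u)\,\mathbb E[r_t(u)\mid\mathcal F_{t-1}]=4\,\mathbb E\Big[\sum_u\nu_M(u)r_t(u)\,\Big|\,\mathcal F_{t-1}\Big].$$
The function $V_w(\sigma)=1-\|\sum_mw(m)\sqrt{P_m^\sigma}\|^2$ is concave in $w$, and $(w_t)$ is a martingale. Thus $D_T(\sigma)\le\mathbb EV_{w_t}(\sigma)$ for all $t\le T$. Averaging over $t$ proves (4).

**Part (ii).** Insert the regret bound into (4). Then use $\sum_u\nu_M(u)\le k$, $\mathbb E\nu_M=\nu_{w_1}$, and (2) with $s=0$.

**Part (iii).** Fix an optimal decision rule for $\sigma$. Let $\zeta_i(h)\in[0,1]$ be its loss on transcript $h$ when the target is $i$. The triangle inequality gives
$$\Big(\sum_hP_j^\sigma(h)\zeta_i(h)\Big)^{1/2}\le\Big(\sum_hP_i^\sigma(h)\zeta_i(h)\Big)^{1/2}+\sqrt{2b(P_i^\sigma,P_j^\sigma)}.$$
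Set $(i,j)=(M,M')$, with $M'\sim w_{T+1}$, and take $L^2$ norms. By Minkowski's inequality, the right side has norm at most $\sqrt{\mathcal R_\sigma}+\sqrt{2D_T(\sigma)}$.

The squared norm of the left side is the risk of applying the rule to a transcript simulated under $M'$. The solver can carry out this procedure, so that risk is at least $\mathcal R_T$. ∎

### A.4 PROOF OF THEOREM 4.3

Let $W_t(u)=\rho(u)\prod_{s<t}(1+\eta r_s(u))$. By induction, $\sum_uW_t(u)=Z_t$ and $\mu_t=W_t/Z_t$.

**Part (i).** For $r\in[0,1]$ we have $(1+\eta)^r\le1+\eta r$. Since $W_{T+1}(u)\le Z_{T+1}$,
$$\log(1+\eta)\sum_{t\le T}r_t(u)\le\log Z_{T+1}+\log\frac1{\rho(u)}.\tag{18}$$
Also $\log Z_{T+1}\le\eta\sum_{t\le T}d_t$. Theorem 4.2(ii) now gives (8).

**Part (ii).** We have $W_t\ge\rho$ and $Z_t\le Z_\infty$. By (2), $\mathbb E\log Z_\infty\le\eta H$. This proves (9) and shows that $Z_\infty<\infty$ almost surely. The weights increase to a limit of total mass $Z_\infty$, so they converge in $\ell^1$, and so does $\mu_t$. Recurrence follows from the marked subsequence below.

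**Part (iii).** Since $\mu_t\ge\rho/Z_t$, we can sample $U_t$ in two stages. With probability $1/Z_t$, mark the round and draw from $\rho$. Otherwise draw from the normalized remainder. Include the marks in the filtration. They carry no additional information about $M$, so (2) is unchanged.

Because $\sum_t1/Z_t=\infty$ almost surely, the conditional Borel–Cantelli lemma gives infinitely many marks. Given the past, $M$, and a mark at $t$, the pair $(U_t,Y_t)$ has law $\rho(u)p_M(y\mid u)$. The marked pairs are therefore independent with this law, given $M$. In particular, almost surely every program in the countable set $\mathcal U$ recurs.

Now expand the normalizer:
$$Z_\infty=\sum_{j\ge0}\eta^j\sum_{s_1<\dots<s_j}d_{s_1}\cdots d_{s_j}.$$
Apply (2) to the last index, then to the preceding one, and so on. The $j$th term has mean at most $(\eta\log K)^j$. Hence $\mathbb EZ_\infty\le(1-\eta\log K)^{-1}$.

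The event $\{t\le t_n\}$ belongs to $\mathcal F_{t-1}$, so
$$\mathbb E\,t_n=\mathbb E\sum_t\mathbf 1\{t\le t_n\}\,Z_t\,\mathbf 1\{t\text{ is marked}\}\le n\,\mathbb EZ_\infty.$$
This proves (10). ∎

### A.5 PROOF OF THEOREM 4.4

**Step 1: reduction to Section 3.** A strategy can draw its action for every history at the start of an episode. This represents it as a random deterministic policy $u$. In particular, $\pi_t$ defines a law $\mu_t$ on such policies.

Let $\mathcal S_h(u)$ be the depth-$h$ histories consistent with $u$. For a complete episode $s$, let $v_t(s)$ be $\bar n_t(s)$ times its clipped surprise, or zero if $\bar n_t(s)=0$. At shorter histories, define
$$q_t(s,a)=\bar n_t(s)Q_t(s,a),\qquad v_t(s)=\sum_a\pi_t(a\mid s)\,q_t(s,a).$$
Define $\hat q_t,\hat v_t$ in the same way from $\widehat Q_t$. All these quantities lie in $[0,N_t(s)]$. Writing $say$ for an extended history,
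$$q_t(s,a)=\sum_yv_t(say),\qquad N_t(s)=\sum_yN_t(say).\tag{19}$$
The expected clipped surprise of $u$ is $r_t(u)=\sum_{s\in\mathcal S_L(u)}v_t(s)$. It is an information reward by Lemma 3.3, and $d_t=v_t(\varnothing)$.

**Step 2: local regret.** Let $\psi(x,N)=N\log(1+\eta x/N)$. This function is concave and homogeneous of degree one, hence superadditive. For $0\le x\le N$,
$$x\log(1+\eta)\le\psi(x,N)\le\eta x.\tag{20}$$
Fix $s$ and suppress it. Define the probability vector
$$\tilde\pi(a)=\pi_t(a)\,\frac{1+\eta\hat q_t(a)/N_t}{1+\eta\hat v_t/N_t}.$$
Then (11) says $\pi_{t+1}\propto\rho^{1-\theta}\tilde\pi^\theta$, with $0<\theta\le1$. By Hölder's inequality, the normalizer is at most one. Thus
$$N_{t+1}\log\frac{\pi_{t+1}(a)}{\rho(a)}\ge N_t\log\frac{\pi_t(a)}{\rho(a)}+\psi(\hat q_t(a),N_t)-\psi(\hat v_t,N_t).$$
Summing over $t$ gives
$$\sum_{t\le T}\big[\psi(\hat q_t(a),N_t)-\psi(\hat v_t,N_t)\big]\le N_{T+1}\log\frac{\pi_{T+1}(a)}{\rho(a)}\le N_{T+1}\log\frac1{\rho(a)}.\tag{21}$$

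**Step 3: total scale.** Put $w^*(m)=\sup_tw_t(m)$ and $S=\sum_mw^*(m)$. The maximal inequality for the nonnegative martingale $w_t(m)$ gives
$$\mathbb E\,w^*(m)\le\int_0^1\min\{1,w_1(m)/x\}\,dx=w_1(m)\Big(1+\log\frac1{w_1(m)}\Big).$$
Therefore $\mathbb ES\le1+H$. Define
$$B_h(u)=\sum_{s\in\mathcal S_h(u)}N_{T+1}(s)\log\frac1{\rho(u(s)\mid s)}.$$
If $N_{T+1}$ is replaced by $n_m$, the sum over $h<L$ is the expected code length of an episode under $m$ and $u$. This is at most $\ell$. Since $N_{T+1}\le\sum_mw^*(m)n_m$,
$$\sum_{h<L}B_h(u)\le S\ell\qquad\text{for every }u.\tag{22}$$

**Step 4: exact critic.** Let $X_h(u)=\sum_{t\le T}\sum_{s\in\mathcal S_h(u)}\psi(v_t(s),N_t(s))$. Superadditivity, (19), and (21) give
$$X_{h+1}(u)\le\sum_{t\le T}\sum_{s\in\mathcal S_h(u)}\psi\big(q_t(s,u(s)),N_t(s)\big)\le X_h(u)+B_h(u).$$
Iterate this bound, use (22), and apply (20) at the root and the leaves. With $\eta=1$,
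$$(\log2)\sum_{t\le T}r_t(u)\le\sum_{t\le T}d_t+S\ell\qquad\text{for every }u.$$
Now (4), (2), $\mathbb ES\le1+H$, and $4/\log2<6$ prove (12).

**Step 5: sampled critic.** For a random function $F$ of $u$, write $\langle F\rangle=\mathbb E\sum_u\nu_M(u)F(u)$. Put
$$X_h'=\Big\langle\sum_{t\le T}\sum_{s\in\mathcal S_h(u)}v_t(s)\Big\rangle.$$
By (20) and (21), at every $s$ and $a$,
$$\log(1+\eta)\sum_{t\le T}\hat q_t(s,a)\le\eta\sum_{t\le T}\hat v_t(s)+N_{T+1}(s)\log\frac1{\rho(a\mid s)}.\tag{23}$$
The critic is unbiased given both $\mathcal F_{t-1}$ and $M$, and $\pi_t$ is $\mathcal F_{t-1}$-measurable. We may therefore remove the hats inside $\langle\cdot\rangle$. Summing (23) over $s\in\mathcal S_h(u)$ with $a=u(s)$, and using (19), yields
$$X_{h+1}'\le c\,\big(X_h'+\langle B_h\rangle/\eta\big),\qquad c=\frac\eta{\log(1+\eta)}\le1+\frac\eta2.$$
For $\eta=1/L$ we have $c^L\le\sqrt e$. Also $X_0'\le kH$ by (2). With (22), this gives
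$$X_L'\le\sqrt e\,k\,[H+(1+H)L\ell].$$
By (4), $D_T(\sigma)\le4X_L'/T$. Since $4\sqrt e<7$, this proves (13).

**Step 6: coverage.** We claim that $\mathbb E\sum_{t\ge1}v_t(s)<\infty$ at every history. At the root this is (2). If it holds at $s$, then (23) and $N_t(s)\le K$ give $\mathbb E\sum_tq_t(s,a)<\infty$. By (19), it then holds at each child.

Thus $\sum_t\hat v_t(s)<\infty$ almost surely at every nonterminal history. The first inequality in (21) gives, for every $T$,
$$\log\frac{\pi_{T+1}(a\mid s)}{\rho(a\mid s)}\ge-\frac\eta{N_1(s)}\sum_{t\ge1}\hat v_t(s).$$
Since $N_1(s)>0$, part (iii) follows. ∎

### A.6 PROOF OF THEOREM 4.5

**Step 1: an auxiliary killed process.** Draw a hidden ordered pair $(I,J)$ uniformly among distinct hypotheses, and run the algorithm. On query $u$, return $y$ with probability $\sqrt{p_I(y\mid u)p_J(y\mid u)}$. With the remaining probability $b_{IJ}(u)$, kill the process. Let $s_T$ be its probability of surviving $T$ rounds.

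In the real process with target $m$, a record $h$ of $T$ rounds has probability $g(h)\mathcal L_m(h)$. Here $\mathcal L_m$ is the likelihood of the answers, and $g$ collects the algorithm's own random choices. Hence
$$s_T=\frac1{K(K-1)}\sum_{i\ne j}\sum_hg(h)\sqrt{\mathcal L_i(h)\mathcal L_j(h)}.$$
A wrong posterior mode under target $i$ requires $\mathcal L_j\ge\mathcal L_i$ for some $j\ne i$. Consequently,
$$\mathbb P_i(\text{error})\le\sum_{j\ne i}\sum_hg(h)\sqrt{\mathcal L_i(h)\mathcal L_j(h)}\le\frac{K^2}2\,s_T.\tag{24}$$

From now on, work in the killed process. Let $\mathbb E_t$ condition on survival to the start of round $t$ and on the record so far. Set $v\propto\sqrt{w_t}$ and $G=1-\sum_mv(m)^2$. The conditional law of $(I,J)$ is $v(i)v(j)/G$ for $i\ne j$. The pair defining $r_t$ is an independent draw from this same law.

**Step 2: the normalizer.** The conditional killing probability in round $t$ is $\chi=\mathbb E_td_t$. Killing is conditionally independent of $r_t$. Therefore
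$$\mathbb E_t\big[Z_{t+1}\mathbf 1\{\text{survive round }t\}\big]=Z_t(1+\chi)(1-\chi)\le Z_t.$$
By Markov's inequality,
$$\mathbb P(\text{survive }T\text{ rounds},\ Z_{T+1}>2^n)\le2^{-n}.\tag{25}$$

**Step 3: reward earned in each surviving round.** For $i\ne j$, the laws $P_i^\sigma$ and $P_j^\sigma$ have total variation at least $0.8$. The inequality $1-b\le\sqrt{1-\mathrm{TV}^2}$ gives $b(P_i^\sigma,P_j^\sigma)\ge0.4$. Also $V_v(u)=G\,\mathbb E_tr_t(u)$. Applying Lemma 4.1 at $v$ and dividing by $G$,
$$0.4\le4\sum_u\nu_v(u)\,\mathbb E_tr_t(u).$$
Since $G\le1-v(i)^2\le2(1-v(i))$, the conditional probability of $I=i$ is $v(i)(1-v(i))/G\ge v(i)/2$. Thus $\nu_v\le2\,\mathbb E_t\nu_I$, and
$$1\le20\,\mathbb E_t\sum_u\nu_I(u)r_t(u).\tag{26}$$

**Step 4: remaining lifetime.** Call round $t$ active if the process survives to its start and $Z_t\le2^n$. The active rounds form an initial segment, and $Z_{t+1}\le2^{n+1}$ after each of them. Inequality (18) holds for any rewards in $[0,1]$. So every program used by $\sigma$ satisfies
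$$\sum_{t\text{ active}}r_t(u)\le n+1+\ell/\log2\le n+1+2\ell.$$
Sum (26) from any active round onward. The conditional expected number of remaining active rounds is at most $B=20k(n+1+2\ell)$.

By Markov's inequality, the process is still active $\lceil2B\rceil$ rounds later with conditional probability at most $1/2$. For $T\ge n\lceil2B\rceil$, round $T+1$ is therefore active with probability at most $2^{-n}$. Together with (25), this gives $s_T\le2^{1-n}$. By (24), the error is at most $K^22^{-n}\le\delta$. ∎

### A.7 PROOF OF PROPOSITION 5.1

The comparator queries $u_1$ until the returned vectors span $\mathbb F_2^n$. This takes $\sum_{j=1}^n(1-2^{-j})^{-1}\le n+2$ queries on average. It then queries $u_2$ until $z$ appears. Hence
$$\kappa\le k\le3\kappa,\qquad\kappa\ell\le\Lambda\le2\kappa\ell,\qquad H=(n+1)\log2.$$
For any generator, $z$ remains uniform until it is revealed. It suffices to show that $z$ is revealed with probability at most $0.2$.

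**Part (i).** Before any round $t\le n$, the posterior of $x$ is uniform on an affine space of positive dimension. Hypotheses with different $x$ have $b_{ij}(u_1)=1/2$, so $V_{w_t}(u_1)\ge1/4$. In every round, $I_{w_t}(u_2)\le1/\kappa$.

Let $O_t=\mu_t(u_2)/\mu_t(u_1)$, so $O_1\le2e^{-\ell}$. For $r,r'\in[0,1]$ we have $(1+r')/(1+r)\le1+r'-r/2$. Thus (1) gives
$$\mathbb E[O_{t+1}\mid\mathcal F_{t-1}]\le O_t\Big(1+\frac1\kappa-\frac18\mathbf 1\{t\le n\}\Big).$$
Since $\kappa\ge17$, it follows that
$$\mathbb E\,O_{j+1}\le2e^{-\ell}\big(e^{-j/16}+e^{j/\kappa-n/8}\big).$$
We have $\sum_{j\ge0}e^{-j/16}\le17$ and $\sum_{j<T}e^{j/\kappa}\le\kappa e^{T/\kappa}$. The probability of revealing $z$ within $T$ rounds is therefore at most
$$\frac1\kappa\sum_{j<T}\mathbb E\,O_{j+1}\le2e^{-\ell}\big(1+e^{T/\kappa-n/8}\big).$$
The bounds on $k,\Lambda,H$ give $(kH+\Lambda)/40\le\kappa(n/8+\ell-3)$. For such $T$, the probability is at most $2e^{-4}+2e^{-3}<0.2$.

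**Part (ii).** The Gibbs normalizer is at least one, so $\mu_t(u_2)\le e^{-\ell+1/(\kappa\alpha)}$. The probability of revealing $z$ is at most $Te^{-\ell+1/(\kappa\alpha)}/\kappa\le0.2$. ∎

### A.8 PROOF OF PROPOSITION 5.2

Under (b), the conditional mean reward lies between $c_1V_{w_t}$ and $c_2I_{w_t}$. The right side of (2) gains a factor $c_2$, and that of (4) gains a factor $1/c_1$. The proof of Theorem 4.3(i)–(ii) then gives (a).

Conversely, assume (a). Fix $p\ne q$, and abbreviate $b=b(p,q)>0$ and $f=f(p,q)$. Take two equally likely hypotheses and two programs. Program $u_0$ is uninformative, and $u_1$ has kernels $p$ and $q$.

**Upper bound on $f$.** Let $\rho$ be uniform, and put $\xi_t=w_t(1)w_t(2)$. Bayes' rule gives
$$\mathbb E\big[\sqrt{\xi_{t+1}}\mid\mathcal F_{t-1}\big]=(1-\mu_t(u_1)b)\sqrt{\xi_t}\ge(1-b)\sqrt{\xi_t}.$$
By Jensen's inequality, $\mathbb E\xi_t\ge(1-b)^{2(t-1)}/4$. The expected number of rounds in which the two samples differ is therefore $\sum_t2\,\mathbb E\xi_t\ge1/(4b)$.

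Each such round multiplies $W_t(u_1)$ by $1+f\ge2^f$. Hence
$$C\log2\ge\mathbb E\log Z_\infty\ge\Big(\frac f{4b}-1\Big)\log2,$$
and $f\le4(C+1)b$.

**Lower bound on $f$.** Now let $\rho(u_1)=e^{-\ell}$, and let $\sigma$ query $u_1$ once. Fix $f'>f$ and take $T=\lfloor\ell/(2f')\rfloor$. For $t\le T$,
$$\mu_t(u_1)\le e^{-\ell+fT}\le e^{-\ell/2}.$$
As $\ell\to\infty$, the probability that $u_1$ is queried within $T$ rounds tends to zero. If it is not queried, $V_{w_{T+1}}(\sigma)=b/2$. So $D_T(\sigma)\to b/2$.

Meanwhile, (a) gives $D_T(\sigma)\le C(\log2+\ell)/T\to2Cf'$. Letting $f'\downarrow f$ proves $f\ge b/(4C)$. ∎
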